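# When Does Encompassing Imply Insignificance? The Stable Form of Birkhoff's Problem 111

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which distributions of the regressors nonparametric encompassing is equivalent to insignificance of the rival's regressors. In its exact form, this is Birkhoff's problem of describing the extreme doubly stochastic measures. We solve the stable form, where near encompassing must imply near insignificance, for all distributions. Stability holds iff a weighted leaf-removal algorithm exhausts the distribution, and iff all zigzags longer than $L$ can be destroyed by trimming a probability $o(1/L)$. We determine the modulus of stability up to universal constants. We then solve the exact problem for three classes, including all designs whose additive functions form a closed space and all copulas carried by countably many lines. As a consequence, every extreme copula has maximal correlation one.

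*Keywords:* Encompassing, Significance, Doubly Stochastic Measures, Extreme Points, Trimming.

## 1 Introduction

A model encompasses a rival when it can predict what the rival will find. The idea goes back to Hendry and Richard (1982) and Mizon and Richard (1986). In linear regression it has a familiar meaning: the regression on $W$ encompasses the regression on $X$ iff $X$ is insignificant in the regression on both. Bontemps, Florens, and Richard (2008) also rely on insignificance to test encompassing of nonparametric regressions. Lapenta and Lavergne (2023) pointed out that the two hypotheses then differ. Encompassing leaves room for an *interaction*, that is, a term $g(W,X)$ with
$$\mathrm E(g|W)=\mathrm E(g|X)=0 .$$
They gave an example in which such a term is present.

Our aim is to determine when the linear equivalence survives. For bounded outcomes, it does iff the law of $(W,X)$ is an extreme point of the set of laws with the same marginals. Describing these points is the continuous form of Problem 111 in Birkhoff (1948). Data can at best show that encompassing nearly holds, so we first study the stable form of the question: when does near encompassing imply near insignificance?

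Our first contribution is a complete answer, with no assumption on the regressors. Stability fails iff there is a subpopulation in which no value of either regressor determines the other with probability above one half. We also give an equivalent geometric condition in terms of trimming. Our second contribution is quantitative: the trimming profile determines, up to universal constants, how much significance can hide behind a given departure from encompassing. Our third contribution concerns the exact problem, for which we give a necessary and sufficient condition in three classes of designs. One of them is defined by the closedness condition used in the theory of additive models.

The closest earlier work is on Birkhoff's problem. Douglas (1964) and Lindenstrauss (1965) showed that a law is extreme iff additive functions are dense in $L^1$. Geometric conditions were obtained by Seethoff and Shiflett (1978), Beneš and Štěpán (1987), Hestir and Williams (1995), Bianchini and Caravenna (2009), and Moameni (2016); see Ahmad, Kim, and McCann (2011) for an account. In particular, an acyclic carrier is necessary, and a measurable "numbered limb system" is sufficient. No condition on null sets can close this gap (Losert, 1982), and extreme laws can be very far from limb systems (Kun, 2021). Our conditions differ in that they take the weights into account.

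We also borrow from other areas. Zigzags and leaf removal are classical in the representation of functions as sums on a fixed set (Sternfeld, 1978; Marshall and O'Farrell, 1983; Cowsik, Kłopotowski, and Nadkarni, 1999). Our trimming profile is a quantitative version of hyperfiniteness. Part of Theorem 4.1 is a weighted counterpart of the result of Bowen, Kun, and Sabok (2021) that extreme fractional matchings of hyperfinite graphings are integral except on lines. Lemma 6.3 is a restricted invertibility statement in the spirit of Bourgain and Tzafriri (1987), proved by freezing coordinates as in Beck and Fiala (1981).

Section 2 sets up the problem. Section 3 treats stable equivalence and Section 4 exact equivalence. Section 5 states what remains open. The main proofs are gathered in Section 6.

## 2 Encompassing and Significance for General Designs

Let $W\in\mathbb R^p$ and $X\in\mathbb R^d$, possibly with common components. We call their joint law $\mu$ the *design*. For an integrable outcome $Y$, let
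$$\mathrm{enc}(Y)=\|\mathrm E(Y|X)-\mathrm E(\mathrm E(Y|W)|X)\|_1,\qquad \mathrm{sig}(Y)=\|\mathrm E(Y|W,X)-\mathrm E(Y|W)\|_1 .$$
The model based on $W$ encompasses the one based on $X$ iff $\mathrm{enc}(Y)=0$, and $X$ is insignificant iff $\mathrm{sig}(Y)=0$. We always have $\mathrm{enc}(Y)\le\mathrm{sig}(Y)$.

### 2.1 Equivalence and Extreme Points

**Definition 2.1.** Let $\omega(\delta)=\sup\{\mathrm{sig}(Y): |Y|\le1,\ \mathrm{enc}(Y)\le\delta\}$. The design gives *exact equivalence* if $\omega(0)=0$. It is *stable* if $\omega(\delta)\to0$ as $\delta\downarrow0$.

Since $Y$ is bounded, $L^2$ norms would lead to the same two notions.

Let $\mathcal F$ be the convex set of laws with the same marginals as $\mu$, equipped with the variation norm. Recall that $\mu$ is *strongly extreme* in $\mathcal F$ if, for $\mu_n^+,\mu_n^-\in\mathcal F$,
$$\|(\mu_n^++\mu_n^-)/2-\mu\|\to0\quad\Longrightarrow\quad\|\mu_n^+-\mu_n^-\|\to0 .$$
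For a function $g$ of $(W,X)$, put
$$\Delta(g)=\|\mathrm E(g|W)\|_1+\|\mathrm E(g|X)\|_1,\qquad \Omega(\delta)=\sup\{\|g\|_1:|g|\le1,\ \Delta(g)\le\delta\}.$$
Thus $\Delta(g)$ is the sum of the variation norms of the two marginals of $g\mu$.

**Proposition 2.2.** *For all $\delta\ge0$,*
$$\Omega(\delta)-\delta\le\omega(\delta)\le2\,\Omega(\delta/2).\tag{1}$$
*The design gives exact equivalence iff it is extreme in $\mathcal F$, and it is stable iff it is strongly extreme.*

*Proof.* For the left inequality, take $Y=g$. Then $\mathrm{enc}(Y)\le\Delta(g)$ and $\mathrm{sig}(Y)\ge\|g\|_1-\Delta(g)$. For the right one, take $2g=\mathrm E(Y|W,X)-\mathrm E(Y|W)$.

The pairs in $\mathcal F$ with midpoint $\mu$ are the pairs $(1\pm g)\mu$ with $|g|\le1$ and $\Delta(g)=0$. Hence $\mu$ is extreme iff $\Omega(0)=0$.

Suppose $\Omega(0+)=0$ and $\mu_n=(\mu_n^++\mu_n^-)/2\to\mu$. Write $\mu_n^\pm=(1\pm g_n)\mu_n$ with $|g_n|\le1$ everywhere. Then $\Delta(g_n)\le2\|\mu_n-\mu\|$, so $\|g_n\|_1\to0$ and $\|\mu_n^+-\mu_n^-\|\to0$.

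For the converse we repair marginals as in Altschuler, Weed, and Rigollet (2017). Let $|g|\le1$, and divide $(1\pm g)\mu$ by $(1+|\mathrm E(g|W)|)(1+|\mathrm E(g|X)|)$. This removes a mass at most $2\Delta(g)$ and brings both marginals below those of $\mu$. The two marginal deficits have a common mass $m\le3\Delta(g)$. If $m>0$, add their product divided by $m$. We obtain $\mu^\pm\in\mathcal F$ within $5\Delta(g)$ of $(1\pm g)\mu$. Strong extremality therefore forces $\Omega(0+)=0$. ∎

### 2.2 The Core of a Design

A design with finite support is a weighted bipartite graph, each point $(w,x)$ being an edge from $w$ to $x$. It is extreme iff this graph is a forest, that is, iff repeatedly removing leaves exhausts it. We extend this algorithm to all designs.

Fix regular conditional distributions, and let
$$\pi_W(w,x)=\Pr(X=x|W=w),\qquad \pi_X(w,x)=\Pr(W=w|X=x).$$
A *subpopulation* is a law $f\mu$ with bounded density $f$. A law is *balanced* if, almost surely, neither of its two conditional distributions has an atom heavier than $1/2$. For the law $f\mu$ this reads
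$$2f\pi_W\le \mathrm E(f|W),\qquad 2f\pi_X\le \mathrm E(f|X)\qquad\mu\text{-a.s.}\tag{2}$$
Start from $f_0=1$, and repeatedly reduce each edge to at most the total weight of the other edges at either endpoint:
$$f_{n+1}=\min\Big\{f_n,\ \frac{\mathrm E(f_n|W)}{\pi_W}-f_n,\ \frac{\mathrm E(f_n|X)}{\pi_X}-f_n\Big\}.$$
A term is omitted when its denominator is zero.

**Proposition 2.3.** *The sequence $f_n$ decreases to the largest solution $f_\infty$ of (2) with values in $[0,1]$.*

*Proof.* At $(w,x)$, the quantity $\mathrm E(f|W)-f\pi_W$ is the conditional integral of $f(w,x')$ over $x'\ne x$. It is thus nonnegative and monotone in $f\ge0$, and the same holds for $X$. By induction, $f_n\ge f$ for every solution $0\le f\le1$ of (2). By dominated convergence, the limit solves (2). ∎

We call $f_\infty\mu$ the *core*, and normalize it to a law when it is not zero. The core is zero iff no subpopulation is balanced.

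### 2.3 Zigzags and Trimming

A *zigzag of length $k$* is a sequence of $k$ points $(w,x)$ in which consecutive points are distinct and share, alternately, their $w$ and their $x$ coordinate, starting with either. Points may recur, so the corners of a rectangle contain zigzags of every length. For integers $L\ge1$, the *trimming profile* is
$$\tau(L)=\inf\{\mu(A^c): A\text{ is Borel and contains no zigzag longer than }L\}.$$
It decreases to a limit $\tau(\infty)$. For nested regressors, $\tau(2)=0$. We also use
$$\kappa=\sup_{\alpha,\beta}\Pr\big(X=\alpha(W)\text{ or }W=\beta(X)\big),$$
where the supremum is over Borel maps.

## 3 Stable Equivalence

Let $U$ be uniform on $[0,1)$ and independent of $(W,X)$. For a real Borel function $c$, we call the law of
$$W^c=(W,U),\qquad X^c=\big(X,\ U+c(W,X)\bmod1\big)$$
a *rotation cover* of the design. Given $W^c$, the regressor $X^c$ is a one-to-one relabeling of $X$ with the same conditional probabilities. The same holds with the roles exchanged.

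**Theorem 3.1.** *For any design $\mu$, the following are equivalent.*

*(a) $\mu$ is stable, that is, strongly extreme.*

*(b) The core of $\mu$ is zero.*

*(c) $L\tau(L)\to0$ as $L\to\infty$.*

*(d) Every rotation cover of $\mu$ is extreme.*

*If they fail, then $\inf_L L\tau(L)>0$.*

Statement (d) bears on the exact problem. Any sufficient condition for extremality that is inherited by rotation covers must imply (b). Hence (b) is the weakest such condition.

The profile also measures how far one can go from encompassing to insignificance.

**Theorem 3.2.** *Let $\Psi(\delta)=\inf_{L\ge1}L\{\tau(L)+\delta\}$. For any design and any $\delta>0$,*
$$1-\kappa\le\tau(\infty)\le\omega(\delta)\le6\,\Psi(\delta).$$
*If moreover $\delta\ge\tau(\infty)$, as is always the case for a stable design, then*
$$\Psi(\delta)/30\le\omega(\delta)+\delta\le7\,\Psi(\delta).$$

The constants depend neither on the dimensions nor on the number of support points. They apply, for instance, when $W$ and $X$ identify workers and firms in an arbitrarily large network. When both conditional distributions are atomless, $\kappa=0$. Then $\omega(\delta)$ equals one, its largest possible value, for every $\delta>0$.

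Unbounded outcomes obey the same rule with a larger class of densities.

**Proposition 3.3.** *Let $1<r<\infty$. The implication $\mathrm{enc}(Y_n)\to0\Rightarrow\mathrm{sig}(Y_n)\to0$ holds for all sequences bounded in $L^r$ iff no balanced law has a density in $L^r(\mu)$.*

**Example.** Take a cycle and its lag, $W=\cos\Theta$ and $X=\cos(\Theta-a)$, where $0<a<\pi$ and $\Theta$ has density $q$ on the circle $[-\pi,\pi)$. This geometry appears in John (1941) and Laczkovich (1988). The regressor $W$ does not distinguish $\theta$ from $-\theta$, and $X$ does not distinguish $\theta$ from $2a-\theta$.

Let first $q$ be uniform. For $Y=\sin n\Theta$,
$$\mathrm{sig}(Y)=2/\pi,\qquad \mathrm{enc}(Y)=(2/\pi)|\sin na| .$$
So the design is never stable, and it is not extreme if $a/\pi$ is rational. If $a/\pi$ is irrational, it is extreme. Indeed, an interaction is odd under both reflections, hence invariant under the rotation by $2a$, hence constant and zero.

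Now let $a/\pi$ be irrational and $q\propto|\theta|^\gamma$ with $\gamma>0$. An absolutely continuous law for $\Theta$ is balanced iff it is invariant under both reflections, that is, iff it is uniform. As $1/q$ is unbounded, the design is stable, although its null sets are unchanged. By Proposition 3.3, stability extends to outcomes bounded in $L^r$ iff $r\ge1+1/\gamma$.

Suppose further that $a/\pi$ is badly approximable. Trimming an arc of length $C/L$ around zero, with $C$ large enough, then destroys all zigzags longer than $L$. Conversely, each point of a zigzag with a uniform starting point is uniform, so any admissible trimmed set has uniform probability at least $1/(L+1)$. Thus $\tau(L)\asymp L^{-1-\gamma}$, and Theorem 3.2 gives $\omega(\delta)\asymp\delta^{\gamma/(1+\gamma)}$ as $\delta\downarrow0$.

## 4 Exact Equivalence

The uniform case of the example shows one way of being extreme without being stable. Say that a law is *two-valued* if both its conditional distributions are almost surely uniform on two points. Almost every point then has one partner with the same $w$ and one with the same $x$. A two-valued law is *twisted* if every Borel function with values in $\{-1,0,1\}$ that takes opposite values at partners is almost surely zero.

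Under any one of the following assumptions, a twisted core is the only way of being extreme without being stable.

**Assumption 1.** $L^2(W)+L^2(X)$ is closed in $L^2(\mu)$.

**Assumption 2.** $\kappa=1$.

**Assumption 3.** $W$ and $X$ are scalar, each has a density, and $\mu$ is carried by countably many straight lines.

Assumption 1 holds if the conditional expectation operator is compact, as in Breiman and Friedman (1985). It also holds if the maximal correlation $\varrho$ of $W$ and $X$ is below one, because centered functions then satisfy
$$\|u(W)+v(X)\|_2^2\ge(1-\varrho)\big(\|u(W)\|_2^2+\|v(X)\|_2^2\big).$$
When the models share some regressors, it likewise suffices that the maximal correlation given those be bounded away from one. Assumption 2 holds whenever $\tau(\infty)=0$. Assumption 3 covers all copulas supported by line segments.

**Theorem 4.1.**

*(a) If the core is zero or twisted, the design is extreme.*

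*(b) Under any one of Assumptions 1–3, the converse holds.*

*(c) Under Assumption 1, or under Assumption 2 with the supremum attained, the design is extreme iff it is stable.*

Laws carried by Borel limb systems are extreme (Hestir and Williams, 1995) and attain $\kappa=1$, so they are stable by (c). The stable class is strictly larger. The design of our example with $\gamma>0$ is not carried by such a system, since it has the same null sets as an unstable design.

**Corollary 4.2.** *If $W$ and $X$ have atomless laws and maximal correlation below one, there is a bounded outcome for which encompassing holds and $X$ is significant. In particular, every extreme doubly stochastic measure has maximal correlation one.*

No joint density is required here, and the design may be entirely singular.

## 5 Concluding Remarks

Near encompassing can be read as near insignificance only for designs that are close to forests, in the precise sense of Theorem 3.1. For every other design, encompassing calls for its own tests, such as those of Lapenta and Lavergne (2023).

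We have not solved the exact problem for all designs. The extreme laws not described by Theorem 4.1 have $\kappa<1$, a space of additive functions that is not closed, and a rotation cover that is not extreme. Such laws exist: Kun (2021) constructs extreme laws whose conditional distributions are uniform on three points. We do not know whether one can be carried by finitely many smooth curves.

## 6 Proofs

Let $V$ be the disjoint union of $\mathbb R^p$ and $\mathbb R^d$, and let $\lambda$ be the measure of mass two on $V$ formed by the marginals of $\mu$. We view $(w,x)$ as an edge between two vertices of $V$. A zigzag is then a walk without backtracking.

For a function $u$ on $V$, let $\nabla u(w,x)=u(w)-u(x)$. For a function $g$ on edges, let $Dg$ equal $\mathrm E(g|W=\cdot)$ on $\mathbb R^p$ and $-\mathrm E(g|X=\cdot)$ on $\mathbb R^d$. Norms of functions on $V$ refer to $\lambda$, so that
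$$\int g\,\nabla u\,d\mu=\int u\,Dg\,d\lambda,\qquad\|Dg\|_1=\Delta(g).$$
Separating one atom from the rest of a conditional integral gives
$$2|g|\pi_W\le \mathrm E(|g|\,|W)+|\mathrm E(g|W)|,\qquad 2|g|\pi_X\le \mathrm E(|g|\,|X)+|\mathrm E(g|X)|.\tag{3}$$
We set $\Omega^*(L)=\sup\{\|g\|_1-L\Delta(g):|g|\le1\}$.

A *rooted forest* is a Borel set $A$ of edges with a Borel choice of one endpoint $t(e)$ of each edge, its *tail*, the other endpoint being its *head*. We require that $t$ be one-to-one, and that ascending from tail to head stop after finitely many steps from any vertex. The number of steps is the *depth* of the vertex, and the last vertex is its *root*. The depth of an edge is that of its tail. The *height* is the supremum of the depths. Since $t$ is one-to-one, a zigzag in $A$ first ascends and then descends.

We use the following published results.

- **Measurability** (Kechris, 1995, Sections 15 and 21). A one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse. Analytic sets are universally measurable. In particular, depth and root are Borel functions.
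- **Variational principle** (Stegall, 1978). Let $Q$ be norm continuous and bounded on a nonempty closed bounded convex subset of a Hilbert space. There are continuous linear functionals $\ell$ of arbitrarily small norm such that $Q+\ell$ attains its maximum on that set.
- **Subsequences** (Komlós, 1967). A sequence bounded in $L^1$ of a finite measure has a subsequence whose Cesàro means converge almost everywhere to an integrable function.
- **Minimax** (Sion, 1958). On a product of two compact convex sets, a function that is affine and continuous in each variable satisfies $\min\max=\max\min$.
- **Hyperfiniteness** (Connes, Feldman, and Weiss, 1981). Off an invariant null set, the orbit relation of a nonsingular action of a countable amenable group on a standard measure space is an increasing union of Borel equivalence relations with finite classes.

The auxiliary lemmas are in Section 6.6. Lemmas 6.3 and 6.4 together give $\tau(\infty)\le\Omega(2\delta)$ for all $\delta>0$, that is,
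$$\tau(\infty)\le\Omega(0+).\tag{4}$$

### 6.1 Proof of Theorem 3.1

By (1), statement (a) means $\Omega(0+)=0$.

*(a) ⇒ (c).* By (4), $\tau(\infty)=0$. A function with $\Delta(g)>1/L$ contributes a negative value to $\Omega^*(L)$, so $\Omega^*(L)\le\Omega(1/L)$. Lemma 6.5 then yields $L\tau(6L)\le\Omega(1/L)\to0$. Since $\tau$ is monotone, (c) follows.

*(c) ⇒ (b).* Lemma 6.2 with $\rho=0$ gives $\|f_\infty\|_1\le3L\tau(L)$ for every $L$. This also proves the last sentence of the theorem.

*(b) ⇒ (a).* If (a) fails, there are $|g_n|\le1$ with $\Delta(g_n)\to0$ and $\|g_n\|_1\ge\epsilon>0$. Along a subsequence, $|g_n|$ converges weakly in $L^2$ to some $f$ with $0\le f\le1$ and $\mathrm Ef\ge\epsilon$. For any bounded $\psi\ge0$, (3) gives
$$\mathrm E\big[|g_n|\{2\pi_W\psi-\mathrm E(\psi|W)\}\big]\le\|\psi\|_\infty\Delta(g_n).$$
In the limit, $\mathrm E[\psi\{2f\pi_W-\mathrm E(f|W)\}]\le0$. The same holds for $X$. So $f$ solves (2), and the core is not zero.

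*(c) ⇒ (d).* Lift a set $A$ to the set of points $((w,u),(x,u+c(w,x)\bmod 1))$ with $(w,x)\in A$. Two distinct lifted points with a common endpoint project to distinct points. Hence zigzags project to zigzags, and the profile of a cover is at most $\tau$. By the implications already proved, the cover is stable, and so extreme.

*(d) ⇒ (b).* Suppose $\nu=f\mu$ is a balanced subpopulation. Order $\mathbb R^d$ through a Borel injection into $[0,1]$. Given $W=w$, split the values of $X$ into those below, at, and above the smallest conditional median under $\nu$. The three conditional probabilities sum to one and are at most $1/2$. They are therefore the side lengths of a possibly degenerate triangle.

Assign to each group the direction of its side, choosing the triangle as a Borel function of the lengths. This gives a Borel complex function $\zeta_W(w,x)$ with
$$|\zeta_W|=1,\qquad \mathrm E(f\zeta_W|W)=0 .$$
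Construct $\zeta_X$ in the same way. Choose $c$ with $e^{2\pi ic}=\zeta_W/\zeta_X$, let $U'=U+c(W,X)\bmod1$, and put
$$g=\mathrm{Re}\big(f\zeta_We^{2\pi iU}\big)=\mathrm{Re}\big(f\zeta_Xe^{2\pi iU'}\big).$$
Each of $U$ and $U'$ is independent of $(W,X)$, so $\mathrm E(g|W,U)=\mathrm E(g|X,U')=0$. The function $g$ is bounded and $\mathrm Eg^2=\mathrm Ef^2/2>0$. This cover is not extreme. ∎

### 6.2 Proof of Theorem 3.2

In a rooted forest, the edges with tail $w$ lie on the graph of a Borel function of $w$, and those with tail $x$ on the graph of a Borel function of $x$. Lemma 6.1 thus gives $1-\kappa\le\tau(\infty)$. By (4) and (1), $\tau(\infty)\le\omega(0+)\le\omega(\delta)$.

By (3), Lemma 6.2 applies to $f=|g|$ and $\rho=|Dg|$. It gives $\Omega(\delta)\le3\Psi(\delta)$, so $\omega(\delta)\le6\Psi(\delta)$ by (1). Since $\delta\le\Psi(\delta)$, we also get $\omega(\delta)+\delta\le7\Psi(\delta)$.

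Now let $\delta\ge\tau(\infty)$. Small constant functions show that $\Omega(\delta)>0$, so $L=\lceil\Omega(\delta)/\delta\rceil\ge1$. If $|g|\le1$ and $\Delta(g)>\delta$, rescaling $g$ gives
$$\|g\|_1\le\Delta(g)\,\Omega(\delta)/\delta\le L\Delta(g).$$
Hence $\Omega^*(L)\le\Omega(\delta)$. By Lemma 6.5 and (1),
$$\Psi(\delta)\le6L\{\tau(6L)+\delta\}\le6\Omega(\delta)+12L\delta\le18\Omega(\delta)+12\delta\le30\{\omega(\delta)+\delta\}.\qquad∎$$

### 6.3 Proof of Proposition 3.3

If the implication fails, apply the argument for (b) ⇒ (a) above to $g_n=\mathrm E(Y_n|W,X)-\mathrm E(Y_n|W)$, using weak compactness in $L^r$. It yields a nonzero solution $f\ge0$ of (2) in $L^r(\mu)$.

Conversely, let $\nu=f\mu$ be balanced with $f\in L^r(\mu)$. By Theorem 3.1, the design $\nu$ is not stable. So there are $|g_n|\le1$ such that $\int|g_n|\,d\nu\ge\epsilon>0$ and the marginals of $g_n\nu$ tend to zero in variation. The outcomes $Y_n=fg_n$ are bounded in $L^r(\mu)$, with $\Delta(Y_n)\to0$ and $\|Y_n\|_1\ge\epsilon$. Thus $\mathrm{enc}(Y_n)\to0$ and $\liminf\mathrm{sig}(Y_n)\ge\epsilon$. ∎

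### 6.4 Proof of Theorem 4.1

(a) Let $g$ be an interaction with $|g|\le1$. By (3), $|g|$ solves (2), so $|g|\le f_\infty$. If the core is zero, then $g=0$. Otherwise $g/f_\infty$ is an interaction under the core. If the core is twisted, the sign of $g/f_\infty$ takes opposite values at partners, so again $g=0$.

For (b) and (c), assume that $\mu$ is extreme. The annihilator of $\{\nabla u:u\text{ bounded}\}$ in $L^\infty(\mu)$ consists of the bounded interactions. By the Hahn–Banach theorem, we recover the criterion of Douglas and Lindenstrauss:
$$\{\nabla u:u\text{ bounded}\}\text{ is dense in }L^1(\mu).\tag{5}$$

*Under Assumption 1.* Let $\Pi$ be the conditional expectation on $(V,\lambda)$ given the $\sigma$-field of sets $B$ with $\nabla\mathbf 1_B=0$ a.s. It is the orthogonal projection on the kernel of $\nabla$. The range of $\nabla$ is closed, so for some $C$,
$$\|u-\Pi u\|_2\le C\|\nabla u\|_2\qquad\text{for all }u\in L^2(\lambda).\tag{6}$$
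For indicators this gives
$$\|\mathbf 1_B-\Pi\mathbf 1_B\|_1=2\|\mathbf 1_B-\Pi\mathbf 1_B\|_2^2\le2C^2\|\nabla\mathbf 1_B\|_1 .$$
Integrating over the level sets of a bounded $u$ yields $\|u-\Pi u\|_1\le2C^2\|\nabla u\|_1$.

Let $\phi$ be bounded. By (5), there are bounded $u_n$ with $\nabla u_n\to\phi$ in $L^1$. Then $u_n-\Pi u_n$ is Cauchy in $L^1$, and its limit $u$ satisfies $\nabla u=\phi$ and $\Pi u=0$. The truncation $u^K$ of $u$ at $\pm K$ has $|\nabla u^K|\le|\phi|$. Applying (6) to $u^K$ and using Fatou's lemma, we get $\|u\|_2\le C\|\phi\|_2$.

Lemma 6.4, with $A$ the whole space, now gives $\tau(L)=o(1/L)$. By Theorem 3.1, the design is stable and its core is zero.

*Under Assumption 2.* Suppose the core $\nu$ is not zero. It has no nonzero bounded interaction $\psi$, since $f_\infty\psi$ would be one under $\mu$.

Choose events $G_n=\{X=\alpha_n(W)\}$ and $H_n=\{W=\beta_n(X)\}$ with $\mu(G_n\cup H_n)\to1$. Then $\nu(G_n\cup H_n)\to1$. Balance gives $\nu(G_n|W)\le1/2$ and $\nu(H_n|X)\le1/2$. It follows that, in $L^1(\nu)$,
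$$\nu(G_n|W)\to\tfrac12,\qquad\nu(H_n|X)\to\tfrac12,\qquad\mathbf 1_{G_n}+\mathbf 1_{H_n}\to1 .$$
Every weak limit point of $\mathbf 1_{G_n}-1/2$ is thus an interaction under $\nu$. Hence $\mathbf 1_{G_n}$ and $\mathbf 1_{H_n}$ converge weakly to $1/2$ in $L^2(\nu)$. If the supremum defining $\kappa$ is attained, we may take $G_n$ independent of $n$, which is a contradiction. This completes (c).

In general, pass to a subsequence along which $\nu(G_n|W)\to1/2$ a.s. A law has at most two atoms heavier than $1/3$. So $\alpha_n(W)$ is eventually a conditional atom of mass exactly $1/2$. On the event that there is only one such atom, $\mathbf 1_{G_n}$ converges pointwise to a function with values in $\{0,1\}$. As the weak limit is $1/2$, this event is null. The same argument applies to $H_n$, so $\nu$ is two-valued. It is twisted because it has no nonzero bounded interaction.

*Under Assumption 3.* We first recall why an extreme law has an acyclic carrier. By (5), there is a Borel set $S$ of full measure on which the indicator of each rational rectangle is a pointwise limit of functions $\nabla u$. The alternating sum of such an indicator around a cycle in $S$ is zero. But some rational rectangle contains exactly one point of the cycle. So $S$ has no cycle.

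Horizontal and vertical lines are null. The other lines are graphs of invertible affine maps, which generate a countable solvable, hence amenable, group. Its orbit relation on $\mathbb R$ contains $(W,X)$ a.s. Off a null set, this relation is an increasing union of Borel equivalence relations $R_n$ with finite classes.

Let $A$ be the set of $(w,x)\in S\cap R_n$ whose $R_n$-class has at most $K$ elements. Its measure is arbitrarily close to one for suitable $n$ and $K$. Its connected components are trees with at most $2K$ vertices. Hence $\tau(\infty)=0$, and Assumption 2 holds by Theorem 3.2. ∎

### 6.5 Proof of Corollary 4.2

Suppose the design is extreme. Assumption 1 holds, so $\tau(\infty)=0$ by Theorems 4.1(c) and 3.1. Given $\eta>0$, Lemma 6.1 provides a rooted forest $A$ with $\mu(A^c)\le\eta$. Delete the edges that have zero conditional probability at their tail. They form a null set, because $t$ is one-to-one.

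Each tree of $A$ is then $\lambda$-null, by induction on depth. The root is null since $\lambda$ is atomless. If the vertices of depth $j-1$ are null, so are the edges of depth $j$. The mass of these edges is the integral of a positive function over the vertices of depth $j$, which are therefore null as well.

Let $R(v)$ be the root of $v$. The law of $R(W)$ is atomless, so $\Pr(R(W)\in B)=1/2$ for some Borel set $B$. Since $R(W)=R(X)$ on $A$, the indicators of $\{R(W)\in B\}$ and $\{R(X)\in B\}$ differ with probability at most $\eta$. Letting $\eta\to0$ shows that the maximal correlation is one, a contradiction. Proposition 2.2 concludes. ∎

### 6.6 Auxiliary Lemmas

**Lemma 6.1.** *A Borel set $A$ with no zigzag longer than $L$ contains a rooted forest of height at most $L$ with the same measure.*

*Proof.* Let $A_0=A$. At step $j=1,\dots,L$, call *active* the endpoint $w$ of an edge if $j$ is odd, and the endpoint $x$ if $j$ is even. The set $N$ of active vertices that meet at least two edges of $A_{j-1}$ is analytic. Choose Borel sets $N'\subset N\subset N''$ with $\lambda(N''\setminus N')=0$.

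Let $A_j$ be the edges of $A_{j-1}$ with active endpoint in $N'$, and $G_j$ those with active endpoint outside $N''$. The other edges of $A_{j-1}$ form a null set. Every edge of $A_j$ shares its active endpoint with another edge of $A_{j-1}$. An edge of $A_L$ would thus start a zigzag of length $L+1$. So $A_L$ is empty, and $G_1\cup\dots\cup G_L$ has the same measure as $A$.

Take as tail of $e\in G_j$ its active endpoint at step $j$. This vertex meets no other edge of $G_j\cup\dots\cup G_L$. Hence $t$ is one-to-one, and the index $j$ strictly increases along any ascent. ∎

**Lemma 6.2.** *Let $0\le f\le1$, and let $\rho\ge0$ be a function on $V$. Suppose that, a.s.,*
$$2f\pi_W\le\mathrm E(f|W)+\rho(W),\qquad2f\pi_X\le\mathrm E(f|X)+\rho(X).$$
*Then $\|f\|_1\le3L\tau(L)+L\|\rho\|_1$ for all $L\ge1$.*

*Proof.* Let $A$ be a rooted forest of height at most $L$. For $1\le j\le L$, let $T_j$ be the vertices and $F_j$ the edges of depth at least $j$, and set $F_{L+1}=\emptyset$.

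For $\lambda$-almost every $v\in T_j$, the assumed inequality on the side of $v$ holds at the edge $t^{-1}(v)$. Indeed, either this edge is a conditional atom at $v$, or the left side is zero. Integrating over $T_j$ gives
$$2\int_{F_j}f\,d\mu\le\int f\,\{\mathbf 1_{T_j}(w)+\mathbf 1_{T_j}(x)\}\,d\mu+\|\rho\|_1 .$$
An edge of $A$ has two, one, or no endpoints in $T_j$ according as its depth is above, equal to, or below $j$. Therefore
$$\int_{F_j\setminus F_{j+1}}f\,d\mu\le2\mu(A^c)+\|\rho\|_1 .$$
Summing over $j$ and adding the integral over $A^c$ gives $\|f\|_1\le(2L+1)\mu(A^c)+L\|\rho\|_1$. Lemma 6.1 concludes. ∎

The next lemma turns a bound for bounded functions into an exact additive representation on a large set.

**Lemma 6.3.** *For every $\delta>0$ there is a Borel set $A$ with $\mu(A^c)\le\Omega(2\delta)$ such that each $\phi\in L^2(\mu)$ equals $\nabla u$ a.e. on $A$, for some $u$ with $\|u\|_2\le\|\phi\|_2/\delta$.*

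*Proof.* Consider $Q(g)=\delta^2\|g\|_2^2-\|Dg\|_2^2$ on the set $\{|g|\le1\}\subset L^2(\mu)$. By Stegall's principle, $Q+\ell$ has a maximizer $g$ for some linear $\ell$ of norm at most $\delta^2$. Comparison with zero gives $\|Dg\|_2^2\le2\delta^2$. As $\lambda$ has mass two, $\Delta(g)\le2\delta$. Hence $A=\{|g|<1\}$ satisfies
$$\mu(A^c)\le\|g\|_1\le\Omega(2\delta).$$

Let $h$ be bounded and vanish outside $\{|g|\le1-\epsilon\}$ for some $\epsilon>0$. Both $g+sh$ and $g-sh$ are feasible for small $s>0$. The average of $Q+\ell$ at these two points is $(Q+\ell)(g)+s^2Q(h)$, so $Q(h)\le0$. By density, $\|Dh\|_2\ge\delta\|h\|_2$ for all $h\in L^2(\mu)$ that vanish outside $A$.

On the image of these functions, the map $Dh\mapsto\int h\phi\,d\mu$ is thus well defined, with norm at most $\|\phi\|_2/\delta$. Its Riesz representer $u$ satisfies $\int h\,\nabla u\,d\mu=\int h\phi\,d\mu$ for all such $h$. ∎

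We now pass from the additive representation to the geometry of the design.

**Lemma 6.4.** *Let $A$ be Borel. Suppose that each bounded $\phi$ equals $\nabla u$ a.e. on $A$, for some $u$ with $\|u\|_2\le C\|\phi\|_2$. Then $\tau(L)\le\mu(A^c)+o(1/L)$.*

*Proof.* Let $\mathcal P_n$ be nested finite Borel partitions of $\mathbb R^p\times\mathbb R^d$ that eventually separate any two points. For each cell $B$, let $u_B$ be a Borel function representing $\mathbf 1_B$ as in the hypothesis. Put
$$h_n=\sum_{B\in\mathcal P_n}u_B^2,\qquad\text{so that}\qquad\int h_n\,d\lambda\le C^2\sum_{B\in\mathcal P_n}\mu(B)=C^2 .$$
By Komlós' theorem, the Cesàro means of a subsequence converge a.e. to an integrable $h$. After removing a null set from $A$, we may assume that $\nabla u_B=\mathbf 1_B$ everywhere on $A$ for all cells. We may also assume that convergence holds at both endpoints of each edge of $A$.

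Consider a walk in $A$ from $v$ to $v'$ with $k\ge1$ distinct edges. For large $n$, these edges lie in different cells. By telescoping, $u_B(v)-u_B(v')=\pm1$ for exactly $k$ cells of $\mathcal P_n$. In particular $v\ne v'$. So $A$ has no cycle, and every zigzag in $A$ has distinct edges. Moreover, $k\le2h_n(v)+2h_n(v')$ for all large $n$, and hence
$$k\le2h(v)+2h(v').$$
Delete the edges with an endpoint in $\{h>L/4\}$. No zigzag longer than $L$ remains. The deleted mass is at most $\lambda(h>L/4)$, which is $o(1/L)$ because $h$ is integrable. ∎

The last lemma improves a qualitative trimming to one with the right rate. It combines duality with the usual rounding of a fractional cut by a random shift.

**Lemma 6.5.** *For all $L\ge1$, $\tau(6L)\le\tau(\infty)+\Omega^*(L)/L$.*

*Proof.* Given $\eta>0$, Lemma 6.1 provides a rooted forest $A$ with $\mu(A^c)\le\tau(\infty)+\eta$. Let $\phi(w,x)$ equal $1$ on the edges of $A$ with tail $w$, $-1$ on those with tail $x$, and $0$ outside $A$. On $A$,
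$$\phi\,\nabla u=u(\text{tail})-u(\text{head}).$$
The minimax theorem, applied in the weak $L^2$ topologies, gives
$$\min_{|u|\le L}\|\phi-\nabla u\|_1=\max_{|g|\le1}\Big\{\int g\phi\,d\mu-L\Delta(g)\Big\}\le\Omega^*(L).$$
Take a Borel minimizer with $|u|\le L$ everywhere, and let $y=|\phi-\nabla u|$. On $A$ we have $y\ge1-u(\text{tail})+u(\text{head})$. So $y$ sums to at least $L$ along any ascent of $3L$ edges.

Let $H(v)$ be the sum of $y$ along the ascent from $v$ to its root. For $\theta\in[0,L)$, delete an edge of $A$ when the interval $(H(\text{head}),H(\text{tail})]$ meets $\theta+L\mathbb Z$. Every ascent of $3L$ edges loses an edge, so no zigzag longer than $6L$ remains.

For $\theta$ uniform, an edge $e$ is deleted with probability at most $y(e)/L$. Some $\theta$ therefore deletes a mass at most $\Omega^*(L)/L$. Letting $\eta\to0$ completes the proof. ∎
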